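# How Well Do Random Projections Solve an Infeasible Intersection Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract—** We apply the random projection method to finitely many closed convex sets with no common point, and we ask how close the averages of its iterates come to minimizing the mean squared distance to the sets. For linear equations, the averages are known to be asymptotically optimal. For general sets, we determine the worst-case ratio between their limiting error and the optimal error. The ratio is $\sqrt2$ on the line and $4$ in every higher dimension. It is $1$ for two sets, while three sets already bring it arbitrarily close to $4$. For $m$ sets sampled uniformly, it is $4-\Theta(1/\sqrt m)$. With a constant stepsize $\alpha\in(0,2)$, the worst-case ratio is exactly $4/(2-\alpha)^2$, even for linear inequalities in two unknowns. The main tool is a lifting that turns a collection on which the iterates are nearly optimal into one on which their averages are nearly as bad as possible.

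**Index Terms—** Convex sets, infeasible problem, random projection, iterate averaging, approximation ratio.

## I. INTRODUCTION

When closed convex sets fail to intersect, a standard substitute for a common point is a minimizer of the average residual error $\mathscr R$, which is half the mean squared distance to the sets. A user of the random projection method seldom knows beforehand whether the sets intersect. It is therefore useful to know what the output of the method is worth when they do not.

Our starting point is the work of Nedić [12]. There, the stochastic gradient method with a diminishing stepsize is shown to find a minimizer of $\mathscr R$ whenever one exists. For the unit stepsize, which gives the random projection method, the averages of the iterates are shown to have expected error $O(1/t)$ provided that the sets intersect. Figure 1 of [12] also pictures two disjoint sets, with the method settling at the optimal point between them. The iterates cannot do this, since they lie in the sets, but their averages can. We ask how much of this picture survives for a general infeasible problem.

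We measure the performance by the ratio $\rho$ of the limiting expected error of the averages to the optimal error $\mathscr R^*$. The worst-case values of $\rho$ are as follows.

| Sets | Stepsize | Supremum of $\rho$ |
|---|---|---|
| any collection in $\mathbb R^n$, $n\ge2$, or just half-planes | $\alpha\in(0,2)$ | $4/(2-\alpha)^2$ |
| any collection in $\mathbb R$ | $1$ | $\sqrt2$ |
| two sets | $1$ | $1$ |
| three sets in $\mathbb R^3$ | $1$ | $4$ |
| $m$ sets, sampled uniformly | $1$ | between $4-\frac{8}{\sqrt m}$ and $4-\frac1{11\sqrt m}$ |

The upper bound $4/(2-\alpha)^2$ follows from a known argument, and we claim no novelty for it. Bounds of this form were given for the normalized least mean squares method by Cesa-Bianchi *et al.* [5], and for projections on half-spaces by Crammer *et al.* [7]. They hold for an adversarial order of the sets and they gain nothing from averaging, so one might expect them to be loose in our setting. For linear equations they are indeed loose: the randomized Kaczmarz iterates only reach a neighborhood of the least-squares solution [13], but their averages converge to it, as shown by Epperly *et al.* [9].

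Our main contribution is to show that, for inequalities, independent sampling and averaging together give no improvement at all in the worst case. We also quantify the improvement that does come from a bounded number of equally likely sets, or from dimension one. We are not aware of earlier results of either kind.

Several other works treat the infeasible case. Hermer *et al.* [10] prove convergence in distribution when an invariant law exists, and Madariaga [11] obtains convergence to a minimizer with diminishing stepsizes. Baillon *et al.* [1] show that the limit cycles of cyclic projections on three or more sets have no variational characterization. Our results show a quantitative divide between two and three sets for the random order.

For constant-stepsize stochastic gradient methods, Dieuleveut *et al.* [8] expand the bias of the averages for a fixed smooth, strongly convex problem as $\alpha\to0$. The resulting excess error is $O(\alpha^2)$, with a problem-dependent constant. The bound of Cortild *et al.* [6, Theorem 4.1] gives $\rho\le1/(1-\alpha)$ for $\alpha<1$ when a minimizer exists, and its transient term is shown there to be optimal. Our examples show that its non-vanishing term is also sharp, to first order in $\alpha$.

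Section II states the problem and the assumptions. Section III gives the upper bounds. Section IV develops the lifting and applies it to three collections. Section V treats the line, and Section VI contains closing remarks.

**Notation.** The Euclidean inner product and norm are $x^Ty$ and $\|x\|$. For a nonempty closed convex set $Y$, the point of $Y$ nearest to $x$ is $\Pi_Y[x]$, and its distance from $x$ is $\mathrm{dist}(x,Y)$. For a scalar $a$, we let $a_+=\max\{a,0\}$ and $a_+^2=(a_+)^2$.

## II. PROBLEM, METHOD, ASSUMPTIONS

The following two assumptions are in force throughout.

*Assumption 1:* The sets $X_1,\dots,X_m\subseteq\mathbb R^n$ are nonempty, closed and convex.

*Assumption 2:* The indices $\omega_1,\omega_2,\dots$ are independent, with $\Pr\{\omega_k=i\}=p_i>0$ for $i=1,\dots,m$. The initial point $x_0$ is deterministic.

We write $\Pi_i=\Pi_{X_i}$, $g_i(x)=x-\Pi_i[x]$ and $p_{\min}=\min_ip_i$. The average residual error and its optimal value are

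$$\mathscr R(x)=\frac12\sum_{i=1}^mp_i\|g_i(x)\|^2,\qquad \mathscr R^*=\inf_x\mathscr R(x).\tag{1}$$

The function $\mathscr R$ is convex, with gradient $\sum_ip_ig_i$. For a stepsize $\alpha\in(0,2)$, the maps $T_i(x)=x-\alpha g_i(x)$ are nonexpansive. The method and its averages are

$$x_k=T_{\omega_k}(x_{k-1}),\qquad \hat x_t=\frac1t\sum_{k=0}^{t-1}x_k.\tag{2}$$

The case $\alpha=1$ is the *random projection method*. When $\mathscr R^*>0$, we define

$$\rho=\limsup_{t\to\infty}\frac{\mathsf E[\mathscr R(\hat x_t)]}{\mathscr R^*}\ \ge1.\tag{3}$$

Every statement about $\rho$ refers to collections with $\mathscr R^*>0$.

We repeatedly use the inequality that characterizes the projection:

$$g_i(x)^T(z-\Pi_i[x])\le0\qquad\text{for all }x\in\mathbb R^n,\ z\in X_i.\tag{4}$$

We also need one classical fact about alternating projections (see [2]).

*Theorem 1:* Let a sequence start in $X_1$ and be generated by projecting alternately on $X_2$ and $X_1$. Then its step lengths are nonincreasing and converge to $\inf\{\|y-z\|\mid y\in X_1,\ z\in X_2\}$.

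## III. UPPER BOUNDS ON THE RESIDUAL ERROR

The results of this section do not require $\mathscr R^*$ to be attained. For a given $t\ge1$, we let

$$b_i=\frac1t\sum_{k=0}^{t-1}\mathsf E[g_i(x_k)],\qquad A=\frac2t\sum_{k=0}^{t-1}\mathsf E[\mathscr R(x_k)],\qquad B=\sum_ip_i\|b_i\|^2.\tag{5}$$

By convexity, $B\le A$ and $\mathsf E[\mathscr R(\hat x_t)]\le A/2$.

### A. General Stepsize

We begin with the argument of [5], [7], in a form that keeps track of $B$.

*Proposition 1:* For all $z\in\mathbb R^n$ and $t\ge1$,

$$(2-\alpha)A\le2\sqrt{2B\,\mathscr R(z)}+\frac{\|x_0-z\|^2}{\alpha t},\tag{6}$$

$$\sqrt{\mathsf E[\mathscr R(\hat x_t)]}\le\frac{2\sqrt{\mathscr R(z)}}{2-\alpha}+\frac{\|x_0-z\|}{\sqrt{2\alpha(2-\alpha)t}}.\tag{7}$$

In particular, $\limsup_t\mathsf E[\mathscr R(\hat x_t)]\le4\mathscr R^*/(2-\alpha)^2$.

*Proof:* Relation (4), applied to the point $\Pi_i[z]$, gives $g_i(x)^T(x-z)\ge\|g_i(x)\|^2-g_i(x)^Tg_i(z)$. Hence

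$$\|T_i(x)-z\|^2\le\|x-z\|^2-\alpha(2-\alpha)\|g_i(x)\|^2+2\alpha\,g_i(x)^Tg_i(z).$$

We set $x=x_{k-1}$ and $i=\omega_k$, take expectations, and sum over $k=1,\dots,t$. Since $\sum_ip_ib_i^Tg_i(z)\le\sqrt{2B\mathscr R(z)}$, this yields (6). Relation (7) follows from $B\le A$, because $A\le a\sqrt A+d$ implies $\sqrt A\le a+\sqrt d$ for $a,d\ge0$. ∎

For $\alpha=1$ and a common point $z$, relation (7) is the estimate of [12, Proposition 6].

### B. Random Projection Method

With two sets, the averages lose nothing.

*Proposition 2:* If $\alpha=1$ and $m=2$, then $\rho=1$.

*Proof:* Let $D$ be the distance between the sets. Since $\mathrm{dist}(x,X_1)+\mathrm{dist}(x,X_2)\ge D$, we have $\mathscr R^*\ge p_1p_2D^2/2$.

For $k\ge1$, the iterate $x_k$ lies in $X_{\omega_k}$. Repeating an index does not move it, so by Theorem 1 its distance from the other set decreases to $D$ almost surely. By convexity and the law of large numbers, almost surely

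$$\limsup_t\mathrm{dist}(\hat x_t,X_1)\le p_2D,\qquad\limsup_t\mathrm{dist}(\hat x_t,X_2)\le p_1D.$$

These distances are bounded by a constant. Therefore $\limsup_t\mathsf E[\mathscr R(\hat x_t)]\le(p_1p_2^2+p_2p_1^2)D^2/2\le\mathscr R^*$. ∎

By (6), a ratio close to $4$ requires $B\approx A$, so that each residual $g_i(x_k)$ is nearly constant along the run. However, a projection on $X_i$ sets this residual to zero. Either the other sets restore it quickly, or $X_i$ is sometimes revisited before they do, and both alternatives create variance. This leads to the following improvement.

*Proposition 3:* If $\alpha=1$, then $\rho\le4-\sqrt{p_{\min}}/11$.

*Proof:* Write $p=p_{\min}$, let $J=\lceil p^{-1/2}\rceil$, and fix $t>J$. Define

$$e_i(x)=g_i(x)-b_i,\qquad \varepsilon_k=e_{\omega_k}(x_{k-1}),\qquad V=A-B.$$

Then $x_{k-1}-x_k=b_{\omega_k}+\varepsilon_k$, and

$$\sum_{k=1}^t\mathsf E\big[\|\varepsilon_k\|^2\big]=\sum_{l=0}^{t-1}\sum_ip_i\,\mathsf E\big[\|e_i(x_l)\|^2\big]=tV.\tag{8}$$

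Consider the $(t-J)J$ pairs $(k,l)$ with $1\le k\le t-J$ and $k\le l<k+J$. For each pair, let $y_{k,l}$ be the point obtained from $x_{k-1}$ by the projections with indices $\omega_{k+1},\dots,\omega_l$. Thus $y_{k,l}$ is the iterate at time $l$ of a run that skips step $k$. It is independent of $\omega_k$ and has the law of $x_{l-1}$. By nonexpansiveness, $\delta_{k,l}=x_l-y_{k,l}$ satisfies

$$\|\delta_{k,l}\|\le\|b_{\omega_k}\|+\|\varepsilon_k\|.\tag{9}$$

We bound $S=-\sum_{(k,l)}\mathsf E[b_{\omega_k}^T\delta_{k,l}]$ from both sides.

For the lower bound, let $\beta=\sum_ip_ib_i$ and $c_k=b_{\omega_k}-\beta$. The vector $c_k$ has mean zero and is independent of $y_{k,l}$ and of $x_{k-1}$. Hence

$$\begin{aligned}-\mathsf E[b_{\omega_k}^T\delta_{k,l}]&=\mathsf E[c_k^T(x_{k-1}-x_l)]+\beta^T\mathsf E[x_{l-1}-x_l]\\&=B+\sum_{s=k}^l\mathsf E[c_k^T\varepsilon_s]+\beta^T\mathsf E[\varepsilon_l].\end{aligned}$$

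After summing the middle term over the pairs, each $\varepsilon_s$ is multiplied by a combination of at most $J$ of the independent vectors $c_k$, with coefficients in $[0,J]$. This combination has second moment at most $J^3B$. Using $\|\beta\|^2\le B$, relation (8) and the Cauchy–Schwarz inequality, we obtain

$$S\ge(t-J)JB-tJ(\sqrt J+1)\sqrt{BV}.\tag{10}$$

For the upper bound, fix a pair and write $i=\omega_k$, $\delta=\delta_{k,l}$, $e=e_i(x_l)$ and $e'=e_i(y_{k,l})$. Relation (4) with $x=x_l$ and $z=\Pi_i[y_{k,l}]$ reads $(b_i+e)^T(e-e'-\delta)\le0$. Together with (9), it gives

$$\begin{aligned}-b_i^T\delta&\le\|b_i\|(2\|e\|+\|e'\|)+\|e\|(\|\varepsilon_k\|+\|e'\|)-\|e\|^2\\&\le2\|b_i\|\|e\|+\|b_i\|\|e'\|+\tfrac12\big(\|\varepsilon_k\|^2+\|e'\|^2\big).\end{aligned}$$

We take expectations and sum over the pairs. By (8) and the stated properties of $y_{k,l}$, the second term contributes at most $tJ\sqrt{BV}$ and the third at most $tJV$.

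For the first term, let $N_{i,l}$ count the pairs $(k,l)$ with $\omega_k=i$. It is binomial with at most $J$ trials, so $\mathsf E[N_{i,l}^2]\le J^2p_i^2(1+1/(Jp))$. The first term therefore contributes

$$2\sum_{l,i}\|b_i\|\,\mathsf E\big[N_{i,l}\|e_i(x_l)\|\big]\le2tJ\sqrt{1+\frac1{Jp}}\,\sqrt{BV}.$$

Comparing with (10), we find

$$\Big(1-\frac Jt\Big)B\le\Gamma\sqrt{BV}+V,\qquad\Gamma=\sqrt J+2+2\sqrt{1+\frac1{Jp}}.$$

Since $p^{-1/2}\le J\le2p^{-1/2}$, we have $\Gamma^2\le(2+3\sqrt2)^2/\sqrt p<39/\sqrt p$. The inequality $2\Gamma\sqrt{BV}\le B+\Gamma^2V$ now gives $(1-2J/t)B\le41V/\sqrt p$. For all large $t$, it follows that $A=B+V\le44V/\sqrt p$, that is,

$$B\le\big(1-\sqrt p/44\big)A.$$

Substituting this in (6) yields $\limsup_tA/2\le4(1-\sqrt p/44)\,\mathscr R(z)$ for every $z$. ∎

## IV. SHARPNESS OF THE BOUNDS

### A. A Lifting

We build unfavorable collections from favorable ones that satisfy the following condition.

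*Assumption 3:* The value $\mathscr R^*$ is positive and attained. There is a nonempty compact set $K$ with $T_i(K)\subseteq K$ for all $i$, on which some finite composition of the maps $T_i$ has Lipschitz constant less than $1$.

Let $Pf=\sum_ip_i\,f\circ T_i$. Under Assumption 3, a power of $P$ reduces Lipschitz constants on $K$ by a fixed factor less than $1$. An invariant law $\pi$ on $K$ exists by compactness. For Lipschitz $f$, the functions $P^kf$ thus converge to $\int f\,d\pi$ uniformly and geometrically. Consequently $\pi$ is unique, and $\psi=\sum_{k\ge0}(P^kf-\int f\,d\pi)$ is a bounded solution of

$$f=\int f\,d\pi+\psi-P\psi\qquad\text{on }K.\tag{11}$$

We use this Poisson equation to average out a fast variable, as is customary in stochastic approximation [3].

The performance of the stationary iterates, without averaging, is measured by

$$\lambda=\frac1{\mathscr R^*}\int\mathscr R\,d\pi\ \ge1.$$

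*Proposition 4:* Let Assumption 3 hold, and suppose that $\theta_0=(1-\alpha/2)\lambda<1$. For every $\eta>0$, there are closed convex sets $Y_1,\dots,Y_m\subseteq\mathbb R^{n+1}$ for which, with the same probabilities and stepsize,

$$\rho\ge\frac{4}{(2-\alpha)^2\lambda^2}-\eta.$$

This holds for every initial point, even with $\liminf$ in (3). If each $X_i$ is a half-space, then so is each $Y_i$.

*Proof:* Translate so that $0$ minimizes $\mathscr R$, and let $a_i=\Pi_i[0]$. Then

$$\sum_ip_ia_i=0,\qquad\sum_ip_i\|a_i\|^2=2\mathscr R^*.\tag{12}$$

Fix $\theta\in(\theta_0,1)$ and $M>0$. Let $\kappa_i(u)=g_i(u)^T(\Pi_i[u]-\theta a_i)$, and define

$$Y_i=\big\{(y,Ms)\ \big|\ g_i(u)^T(y-\Pi_i[u])+s\,\kappa_i(u)\le0\ \text{ for all }u\in\mathbb R^n\big\}.\tag{13}$$

This set is closed and convex. It contains $X_i\times\{0\}$ by (4), and it contains $(\theta a_i,M)$. Thus the residual error $\mathscr R_Y$ of the new collection satisfies

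$$\mathscr R_Y^*\le\mathscr R_Y(0,M)\le\theta^2\mathscr R^*.\tag{14}$$

If $X_i=\{y\mid v^Ty\le d\}$, then every nontrivial inequality in (13) is a positive multiple of $v^Ty\le(1-s)d+s\theta v^Ta_i$. In that case $Y_i$ is a half-space.

The better point in (14) lies at the level $s=1$. We will show that the mean level of the run stays below a small positive number.

We first compute the mean $\bar\kappa=\int f\,d\pi$ of $f=\sum_ip_i\kappa_i$. Invariance of $\pi$, applied to $\|u\|^2$, gives $\sum_ip_i\int g_i(u)^Tu\,d\pi=\alpha\lambda\mathscr R^*$. Hence

$$\sum_ip_i\int g_i(u)^T\Pi_i[u]\,d\pi=(\alpha-2)\lambda\mathscr R^*=-2\theta_0\mathscr R^*.$$

By (12), and by (4) with $x=0$, we also have for every $u$

$$-\sum_ip_i\,a_i^Tg_i(u)=\sum_ip_i\,a_i^T\Pi_i[u]\ge2\mathscr R^*.$$

Therefore $\bar\kappa\ge2(\theta-\theta_0)\mathscr R^*>0$. The function $f$ is Lipschitz on $K$. Let $\psi$ solve (11), and let $H=\max_i\sup_K|\kappa_i|+\alpha\sup_K|\psi|$. Neither $\bar\kappa$ nor $H$ depends on $M$.

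We now run the method on both collections with the same indices. Let $u_k$ be the run for the sets $X_i$, started in $K$. Let $w_k=(y_k,Ms_k)$ be the run for the sets $Y_i$, and put $\Delta_k=w_k-(u_k,0)$. At step $k$, with $i=\omega_k$, write

$$q=\Pi_{Y_i}[w_{k-1}],\quad G=w_{k-1}-q,\quad r=(\Pi_i[u_{k-1}],0),\quad g=(g_i(u_{k-1}),0).$$

Let $\gamma_k$ be the last coordinate of $G$. Since $r\in Y_i$, we have $G^T(q-r)\ge0$. Since $q\in Y_i$, definition (13) with $u=u_{k-1}$ gives

$$-g^T(q-r)\ge(s_{k-1}-\gamma_k/M)\,\kappa_i(u_{k-1}).$$

Moreover, $\Delta_{k-1}=(G-g)+(q-r)$, $\Delta_k=\Delta_{k-1}-\alpha(G-g)$ and $\|G-g\|\ge|\gamma_k|$. Expanding the square, we obtain

$$\|\Delta_k\|^2\le\|\Delta_{k-1}\|^2-\alpha(2-\alpha)\gamma_k^2-2\alpha\Big(s_{k-1}-\frac{\gamma_k}M\Big)\kappa_i(u_{k-1}).\tag{15}$$

By (11) and the independence of $\omega_k$ from the past,

$$\mathsf E[s_{k-1}\kappa_{\omega_k}(u_{k-1})]=\bar\kappa\,\mathsf E[s_{k-1}]+\mathsf E\big[s_{k-1}(\psi(u_{k-1})-\psi(u_k))\big].$$

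Define $\Phi_k=\mathsf E[\|\Delta_k\|^2-2\alpha s_k\psi(u_k)]$. Taking expectations in (15) and using $s_{k-1}=s_k+\alpha\gamma_k/M$, we get

$$\begin{aligned}\Phi_k-\Phi_{k-1}&\le-2\alpha\bar\kappa\,\mathsf E[s_{k-1}]+\mathsf E\Big[\frac{2\alpha H}M|\gamma_k|-\alpha(2-\alpha)\gamma_k^2\Big]\\&\le-2\alpha\bar\kappa\,\mathsf E[s_{k-1}]+\frac{\alpha H^2}{(2-\alpha)M^2}.\end{aligned}$$

Since $\|\Delta_k\|\ge M|s_k|$, we have $\Phi_k\ge-H^2/M^2$. Summing over $k$ shows that the averages $\hat s_t$ of the levels satisfy

$$\limsup_t\mathsf E[\hat s_t]\le\sigma_M,\qquad\sigma_M=\frac{H^2}{2(2-\alpha)\bar\kappa M^2}.\tag{16}$$

It remains to bound $\mathscr R_Y$ from below at low levels. By (13) with $u=0$, the affine function

$$\ell_i(y,Ms)=-a_i^Ty+\big(1-(1-\theta)s\big)\|a_i\|^2$$

is nonpositive on $Y_i$. Its gradient has norm at most $\mu_M\|a_i\|$, where $\mu_M^2=1+\max_j\|a_j\|^2/M^2$. Hence $\ell_i(w)\le\mu_M\|a_i\|\,\mathrm{dist}(w,Y_i)$. Averaging over $i$ and using (12), we find

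$$\big(1-(1-\theta)s\big)\sqrt{\mathscr R^*}\le\mu_M\sqrt{\mathscr R_Y(y,Ms)}.$$

We apply this at $\hat w_t$, take expectations and use (16). For $M$ so large that $\sigma_M<1$, the result is

$$\liminf_t\mathsf E[\mathscr R_Y(\hat w_t)]\ge\frac{(1-\sigma_M)^2}{\mu_M^2}\,\mathscr R^*.$$

In particular, $\mathscr R_Y^*>0$ by Proposition 1. By (14), the ratio is at least $(1-\sigma_M)^2/(\mu_M\theta)^2$. Taking $\theta$ close to $\theta_0$ and then $M$ large completes the proof. ∎

To approach the bound of Proposition 1, it now suffices to find collections with $\lambda$ close to $1$.

### B. Linear Inequalities in Two Unknowns

In the first collection, two rarely sampled constraints pull the iterate away from the minimizer. Frequently sampled constraints bring it back in many short steps, whose squared lengths have a small sum.

*Proposition 5:* For each $\alpha\in(0,2)$, the supremum of $\rho$ over finite collections of half-planes is $4/(2-\alpha)^2$. If repeated sets are allowed, uniform sampling suffices.

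*Proof:* Let $D=\max\{1,\alpha/(2-\alpha)\}$, $K=[-D,D]$ and $\nu=1-|1-\alpha|$. For an integer $N\ge1$, let $h=D/N$. On the line, take the following sets:

- the *outer* sets $[1,\infty)$ and $(-\infty,-1]$, each with weight $1$;
- for $j=0,\dots,N-1$, the *inner* sets $(-\infty,jh]$ and $[-jh,\infty)$, each with weight $N2^j$.

The probabilities are the weights divided by their sum $Z$. Since the weights are integers, this is uniform sampling from a list with repetitions. The function $\mathscr R$ is even, so $\mathscr R^*=\mathscr R(0)=1/Z$.

A step for an inner set at distance $d$ from $u$ reduces $|u|$ by at least $\nu d$. A step for $[1,\infty)$ sends a point $u<1$ of $K$ to $\alpha+(1-\alpha)u$. This lies in $[u,1]$ if $\alpha\le1$, and in $[1,D]$ if $\alpha>1$. By symmetry, $K$ is invariant under all the maps. The composition of the two maps with $j=0$ has Lipschitz constant $|1-\alpha|$. Thus Assumption 3 holds.

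For $r=1,2$, let $W_r(u)=\sum_j2^j(|u|-jh)_+^r$. Then

$$Z\mathscr R(u)\le1+u^2+\frac N2W_2(u).\tag{17}$$

We claim that $W_2\le24hW_1$ on $K$. For $u\ne0$, write $|u|=(j_0+\tau)h$ with an integer $j_0$ and $\tau\in(0,1]$. Then

$$W_r(u)=2^{j_0}h^r\sum_{l=0}^{j_0}2^{-l}(l+\tau)^r.$$

If $j_0=0$, the claim is clear. Otherwise, the sum is at least $1/2$ for $r=1$ and at most $12$ for $r=2$, which proves the claim.

An outer step increases $|u|$ by at most $D$. Invariance of $\pi$, applied to $|u|$, therefore gives $\nu N\int W_1\,d\pi\le2D$. Since $u^2\le DW_1(u)$ on $K$, relation (17) yields

$$\lambda\le1+\frac{26D^2}{\nu N}.$$

We let $N\to\infty$ and apply Propositions 4 and 1. ∎

Taking products with $\mathbb R^{n-2}$ gives the same supremum in every dimension $n\ge2$.

### C. Three Sets

A long run of short steps can also be produced by two sets that almost touch.

*Proposition 6:* For $\alpha=1$, the supremum of $\rho$ over triples of closed convex sets in $\mathbb R^3$ and over sampling distributions is $4$.

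*Proof:* Let $D$ be large and $\epsilon=e^{-2D}$. In the plane with coordinates $(\xi,\zeta)$, take

$$X_1=[0,D]\times\{0\},\qquad X_2=\{0\le\xi\le D,\ e^{-\xi}\le\zeta\le1\},\qquad X_3=\{0\},$$

with $p_3=\epsilon$ and $p_1=p_2=(1-\epsilon)/2$. Assumption 3 holds with $K=X_1\cup X_2$, because $\Pi_3$ is constant. Let $S_i=p_i\int\|g_i\|^2d\pi$. Clearly $S_3\le\epsilon(D^2+1)$.

The projection of $(\xi,0)\in X_1$ on $X_2$ is a point $(\xi',e^{-\xi'})$. Either $\xi'-\xi=e^{-2\xi'}$, or $\xi'=D$ and $0\le\xi'-\xi\le\epsilon$. In both cases, the squared step length is at most $2(\xi'-\xi)+2\epsilon$. The map $\Pi_1$ preserves $\xi$ on $K$, so invariance of $\pi$ gives

$$p_2\int_{X_1}(\xi'-\xi)\,d\pi=\epsilon\int\xi\,d\pi\le\epsilon D.$$

Hence $S_2\le2\epsilon(D+1)$.

Next we apply invariance to $\zeta^2$. The map $\Pi_2$ raises its mean by at most $S_2$, the map $\Pi_1$ lowers it by $S_1$, and $\Pi_3$ does not raise it. Hence $S_1\le S_2$, and

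$$2\int\mathscr R\,d\pi\le\epsilon(D^2+4D+5).$$

To bound $\mathscr R^*$, let $D'=D-\ln D-3$. Consider any $x=(\xi,\zeta)$, and put $d_i=\mathrm{dist}(x,X_i)$. If $\xi\ge D'$, then $2\mathscr R(x)\ge\epsilon D'^2$. If $\xi<D'$, then either $d_2\ge1$ or the point $\Pi_2[x]$ has height at least $e^{-D'-1}$. In both cases $d_1+d_2\ge e^{-D'-1}$, so that

$$2\mathscr R(x)\ge\tfrac14(d_1^2+d_2^2)\ge\tfrac18e^{-2D'-2}=\tfrac18e^4\epsilon D^2\ge\epsilon D'^2.$$

Thus $\lambda\le(D^2+4D+5)/D'^2$, which tends to $1$ as $D\to\infty$. Propositions 4 and 1 give the result. ∎

### D. Uniform Sampling

The preceding example uses a very small probability, as Proposition 3 says it must. We now show that the order $\sqrt{p_{\min}}$ in that proposition cannot be improved. Let $C_m$ be the supremum of $\rho$ for $\alpha=1$ and $m$ equally likely sets, in any dimension.

Let $L_k=\sum_{j=0}^k\binom kj/j!$ be the value at $-1$ of the $k$th Laguerre polynomial. This sequence is increasing and convex in $k$, and the Laguerre recurrence reads

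$$(k+1)(L_{k+1}-L_k)-k(L_k-L_{k-1})=L_k\qquad\text{for }k\ge0.\tag{18}$$

*Proposition 7:* For all $m\ge2$,

$$4-\frac8{\sqrt m}\ \le\ 4\Big(\frac{L_{m-2}}{L_{m-1}}\Big)^2\ \le\ C_m\ \le\ 4-\frac1{11\sqrt m}.$$

*Proof:* The last inequality is Proposition 3. The middle one is trivial for $m=2$, so let $m\ge3$.

Let $\bar L$ be the mean of $L_0,\dots,L_{m-1}$. Summing (18) gives $\bar L=L_m-L_{m-1}$. Define $v\in\mathbb R^m$ by $v_j=L_{m-j}-\bar L$. Its coordinates sum to zero, and the differences $d_j=v_j-v_{j+1}$ are positive and nonincreasing.

Let $K$ consist of all permutations of $v$. Let $X_i$ be the convex hull of those points of $K$ whose $i$th coordinate is $v_1$. These sets are facets of a permutohedron. We claim that

$$\Pi_i[v]=v',\qquad v'=(v_2,\dots,v_i,\ v_1,\ v_{i+1},\dots,v_m).$$

Indeed, $v-v'=(d_1,\dots,d_{i-1},\,v_i-v_1,\,0,\dots,0)$. With the $i$th coordinate removed, both $v-v'$ and $v'$ are nonincreasing. By the rearrangement inequality, $v'$ maximizes $(v-v')^Tz$ over $z\in X_i$, which proves the claim.

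By symmetry, $\Pi_i$ acts on $K$ by moving coordinate $i$ to the top of the ranking. The method is thus the move-to-front chain, or Tsetlin library. (A description of this chain by combinatorial projections is given in [4]; here the convexity of $v$ makes the projections Euclidean.) The composition of all $m$ projections is constant on $K$. The sets are compact and pairwise disjoint, so Assumption 3 holds.

The function $\mathscr R$ is invariant under permutations of the coordinates, and all the sets lie in the hyperplane of vectors with zero sum. Hence $\mathscr R$ is constant on $K$ and is minimized at $0$. The point $\Pi_i[0]$ has $i$th coordinate $v_1$ and all other coordinates $-v_1/(m-1)$. Relation (18) with $k=m-1$ gives $mv_1=(m-1)L_{m-2}$, so

$$2\mathscr R^*=\frac{m}{m-1}v_1^2=v_1L_{m-2}.$$

From the formula for $v-v'$,

$$2\mathscr R(v)=v_1^2+\frac1m\Big(\sum_{j=1}^mv_j^2+\sum_{j=1}^{m-1}(m-j)d_j^2\Big).\tag{19}$$

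Multiplying (18) by $L_k$ and summing by parts gives

$$\sum_{k=0}^{m-1}L_k^2+\sum_{k=1}^{m-1}k(L_k-L_{k-1})^2=m\bar LL_{m-1}.$$

The expression in parentheses in (19) is therefore $m\bar LL_{m-1}-m\bar L^2=m\bar Lv_1$. It follows that $2\mathscr R(v)=v_1L_{m-1}$ and

$$\lambda=L_{m-1}/L_{m-2}.$$

By (18), $L_{k+1}<2L_k$ for $k\ge1$, so $\lambda<2$. Proposition 4 now gives the middle inequality.

The first inequality follows from $L_{m-2}/L_{m-1}\ge1-m^{-1/2}$. This holds for $m=2$. If it holds for $m$, then by (18),

$$\frac{L_m}{L_{m-1}}\le1+\frac{1+(m-1)m^{-1/2}}m\le1+\frac{1+\sqrt{m+1}}m=\frac1{1-(m+1)^{-1/2}},$$

which completes the induction. ∎

For instance, $C_2=1$, while $C_3\ge64/49$ and $C_4\ge441/289$.

## V. INTERVALS ON THE LINE

The lifting needs an extra dimension. Without one, the worst case is considerably milder.

*Proposition 8:* For $\alpha=1$ and $n=1$, the supremum of $\rho$ is $\sqrt2$.

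*Proof:* We first establish an integral inequality. Let $c=\sqrt2$, and define

$$w(\tau)=c(1-\tau)-(-\tau)_+\quad(\tau<1),\qquad h(l)=\tfrac12\big(l_+^2-c\,(l-1)_+^2\big).$$

The function $w$ is positive and decreasing. The maximum of $h$ is $h_*=l_*/2$, attained at $l_*=2+\sqrt2$. We claim that every measurable $\varphi:(-\infty,1)\to[0,1)$ satisfies

$$\int_{-\infty}^1\varphi\,d\tau\ge1\quad\Longrightarrow\quad\int_{-\infty}^1\frac{w\varphi}{1-\varphi}\,d\tau\ge h_*.\tag{20}$$

Let $\varphi_*=\big(1-\sqrt{w/(2c)}\big)_+$. Pointwise minimization over $\varphi$ shows that

$$\frac{w\varphi}{1-\varphi}\ge2c\,(\varphi-\varphi_*^2),$$

with equality for $\varphi=\varphi_*$. Under the substitution $z=\sqrt{w/(2c)}$, we have $|d\tau|=4z\,dz$ for $z<1/\sqrt2$ and $|d\tau|=4l_*z\,dz$ for $z>1/\sqrt2$. Integrating gives

$$\int\varphi_*\,d\tau=1,\qquad\int\varphi_*^2\,d\tau=\frac{3-\sqrt2}4.$$

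Since $2c\big(1-(3-\sqrt2)/4\big)=h_*$, claim (20) follows, with equality for $\varphi_*$.

We now prove the upper bound. Let $X_i$ have endpoints $l_i\le r_i$, possibly infinite. Since $\mathscr R^*>0$, two of the intervals are disjoint. Hence $\mathscr R^*$ is attained, and the composition of the two corresponding projections is constant. The iterates thus form a finite Markov chain with a single recurrent class. Let $\pi$ be its invariant law, with distribution function $F$ and mean $\mu$. By the ergodic theorem, $\rho=\mathscr R(\mu)/\mathscr R^*$.

Let $U(\tau)=\sum_{i:\,r_i\le\tau}p_i$ and $\Lambda(\tau)=\sum_{i:\,l_i>\tau}p_i$. Invariance means $F=U+(1-U-\Lambda)F$, that is,

$$U(1-F)=\Lambda F.\tag{21}$$

We also have

$$\mathscr R(x)=\int_{-\infty}^x(x-\tau)U(\tau)\,d\tau+\frac12\sum_ip_i(l_i-x)_+^2.\tag{22}$$

If $\mu$ minimizes $\mathscr R$, there is nothing to prove. Otherwise, after an affine change of variable, we may assume that $\mu=0$ and that $1$ is a minimizer. By (21), wherever $\Lambda>0$ we have $F<1$ and $U=\Lambda F/(1-F)$. Thus (22) gives

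$$\begin{aligned}c\,\mathscr R(1)-\mathscr R(0)&=\int_{-\infty}^1wU\,d\tau-\sum_ip_ih(l_i)\\&\ge\sum_ip_i\Big(\int_{-\infty}^{\min\{l_i,1\}}\frac{wF}{1-F}\,d\tau-h(l_i)\Big).\end{aligned}$$

The terms with $l_i\le0$ are nonnegative, since $h(l_i)=0$. For $l_i>0$, let $\sigma=\min\{l_i,1\}$. Then $\int_{-\infty}^\sigma F\,d\tau=\int(\sigma-u)_+\,d\pi\ge\sigma$, so (20) applies to $\varphi(\tau)=F(\sigma\tau)$. Since $w(\sigma\tau)\ge\sigma w(\tau)$, the integral in the $i$th term is at least $\sigma^2h_*\ge h(l_i)$. Therefore $\rho\le\sqrt2$.

For sharpness, let $U_*=\varphi_*/(1-\varphi_*)$ on $(-\infty,1)$. This function is continuous, nondecreasing and integrable, and it vanishes far to the left. Define the step function

$$U_N=\min\{N,\lfloor NU_*\rfloor/N\}\ \text{ on }(-\infty,1),\qquad U_N=N\ \text{ on }[1,\infty).$$

Take the set $[l_*,\infty)$ with weight $1$. At each jump point $\tau$ of $U_N$, take $(-\infty,\tau]$ with weight equal to the jump. Divide the weights by $N+1$ to obtain probabilities.

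By (21), the invariant distribution function is $U_N/(1+U_N)$ below $l_*$ and $1$ from $l_*$ on. By dominated convergence, the means satisfy

$$\mu_N=l_*-\int_{-\infty}^{l_*}\frac{U_N}{1+U_N}\,d\tau\ \longrightarrow\ l_*-1-(l_*-1)=0.$$

By (22), the residual errors multiplied by $N+1$ converge uniformly on $(-\infty,1]$ to

$$Q(x)=\int_{-\infty}^x(x-\tau)U_*(\tau)\,d\tau+\tfrac12(l_*-x)^2.$$

The equality case of (20) gives $cQ(1)-Q(0)=\int wU_*\,d\tau-h_*=0$. Hence the ratios of these collections satisfy $\liminf_N\rho_N\ge Q(0)/Q(1)=\sqrt2$. ∎

## VI. DISCUSSION

We have determined how much the averaged random projection method can lose on an infeasible problem. Its exactness for two sets and for linear equations does not extend to three sets or to linear inequalities, where the adversarial factor $4$ is sharp.

The results also bear on the aim of [12] of diagnosing infeasibility from the behavior of the method. For $\alpha=1$, the quantity $A/2$ in (5) is half the expected mean squared step length, and its limit points lie between $\mathscr R^*$ and $4\mathscr R^*$. Neither end of this range can be improved: the half-lines in the proof of Proposition 5 approach the lower end, and their lifts approach the upper end.

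We have not determined the exact value of $C_m$ for $m\ge3$, or the worst-case ratio for three sets in the plane.
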